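# Robust Shape Matrix Estimation for High-Dimensional Compositional Data from Within-Sample Ranks

Claude

*Autonomous unpublished manuscript*

**Abstract:** Li, Srinivasan, Xue and Zhan (2023) estimated the sparse shape matrix of an elliptical log-basis from exactly observed compositions. Their spectral-norm rate is $s_0(\sqrt{\log p/n}+s_0/p)^{1-q}$ when $p/n$ has a finite positive limit. We give conditions under which the order of the parts within each sample suffices, so that every sample may undergo its own unknown strictly increasing distortion. We assume bounded diagonal entries, $\log p\le n$ and $s_0\le cp$, but no moments, no spectral-norm bound and no limit for $p/n$.

When all parts share one location, ranks give the above rate with $s_0/p$ reduced to $(s_0/p)^{1/q}$. For exactly observed compositions this extends to any unknown location. Our main result treats ranks when both the location and the radial law are unknown. It gives the rate $s_0(\sqrt{\log p/n}+s_0/m)^{1-q}$ under three conditions: the smallest eigenvalue is bounded below; with probability bounded below, the fluctuations are not small relative to the range of the locations; and the $2m$ largest and $2m$ smallest locations are separated by a fixed fraction of that range. Neither of the last two conditions can be omitted. In a specified sparse regime, the sampling term is minimax optimal even for an observed Gaussian log-basis.

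*Key words and phrases:* Compositional data, elliptical distribution, minimax rate, ranking data, shape matrix, thresholding.

## 1. Introduction

Microbiome surveys and geochemical assays report proportions, although the dependence of interest is usually among the unobserved absolute quantities, called the basis (Aitchison, 1986). With many parts, this dependence can be recovered if it is sparse. Building on Bickel and Levina (2008), Cao, Lin and Li (2019) thresholded the centered log-ratio covariance matrix and obtained the spectral-norm rate

$$s_0\left(\sqrt{\log p/n}+s_0/p\right)^{1-q}. \tag{1.1}$$

Here $n$ is the sample size, $p$ is the number of parts, and $s_0$ measures the $\ell_q$ sparsity of the rows.

He et al. (2021) relaxed the sub-Gaussian assumption behind (1.1) to a moment condition. Li et al. (2023), extending Goes, Lerman and Nadler (2020), dispensed with moments for an elliptical log-basis. Their HeavyCOAT procedure thresholds a regularized version of the estimator of Tyler (1987). Their Theorems 3 and 4 give (1.1) in probability and in mean square when $p/n\to r\in(0,\infty)$ and the shape matrix has bounded spectral norm. The estimating equation is uncentered, so the location is treated as known. For recent work on high-dimensional shape estimation, see Feng (2026) and Elmerraji, Spall and Díaz (2026).

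These procedures use the numerical values of the observations. They are therefore exposed to any nonlinear instrument response or normalization that varies between samples. The rank methods of Liu et al. (2012) and Xue and Zou (2012) do not address this, since they allow one transformation per *variable*. With one transformation per *sample*, only the ordering of the parts within each sample survives.

Latent normal models for orderings go back to Thurstone (1927). Maydeu-Olivares (1999) fitted them through tetrachoric correlations of pairwise comparisons. Cherapanamjeri et al. (2025) obtained identification and finite-sample guarantees from comparisons among three items. We borrow the use of triples from this literature, which relies on the known Gaussian link. In the elliptical model the link is unknown. Moreover, unequal locations and a random radius make comparisons of disjoint pairs dependent, even for a diagonal shape matrix.

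Our main contribution is a calibration step that overcomes these two difficulties. Under the conditions of Section 4, it gives (1.1) from ranks alone, with unknown location and radial law, provided a fixed fraction of the locations are well separated. To our knowledge, no such bound was available. A simpler version of the method needs no condition on the location when the compositions are observed exactly. It yields the conclusions of all four theorems of Li et al. (2023), over a larger class, without proportional growth, and with a smaller approximation term.

Section 2 describes the model, Section 3 the estimator, and Section 4 its properties together with lower bounds. Section 5 concludes. All proofs are in the Supplementary Materials.

## 2. Preliminaries

### 2.1 Problem Setting

We call the parts taxa. The log-basis vectors $Y_1,\dots,Y_n$ are independent copies of

$$Y=\mu+u\,\Sigma^{1/2}\xi\in\mathbb R^p .$$

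Here $\xi$ is uniform on the unit sphere, and $u>0$ is independent of $\xi$ with unknown law. The shape matrix $\Sigma=(\sigma_{jk})\succ0$ is normalized by $\operatorname{tr}\Sigma=p$. The compositions are $X_{ij}=e^{Y_{ij}}/\sum_l e^{Y_{il}}$.

For an ordered pair $b=(j,k)$ of distinct taxa, let $S_b=\operatorname{sgn}(Y_j-Y_k)$, and write $S_{i,b}$ for its value in sample $i$. These signs can be read from $\varphi_i(X_{i1}),\dots,\varphi_i(X_{ip})$ for any strictly increasing $\varphi_i$, even one that depends on the data.

We also permit some ties and errors. The recorded signs $\tilde S_{i,b}\in\{-1,0,1\}$ satisfy

$$\#\{i:\tilde S_{i,b}\ne S_{i,b}\}\le\varepsilon n\quad\text{for every } b, \tag{2.1}$$

for some $\varepsilon\in[0,1]$, and are otherwise arbitrary. Exact ranks correspond to $\varepsilon=0$.

We write $P_n$ for the sample average, $\|\cdot\|_2$ for the spectral norm and $\|\cdot\|_{\max}$ for the largest absolute entry.

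### 2.2 The Shape Matrix

Let $v_j$ be the $j$th column of $\Sigma^{1/2}$. Put $d_{jk}=\|v_j-v_k\|$, and let $\alpha_{j;kl}$ be the angle at $v_j$ in the triangle $v_jv_kv_l$. The law of sines and polarization give

$$d_{jk}\sin\alpha_{k;jl}=d_{jl}\sin\alpha_{l;jk}, \tag{2.2}$$

$$\tfrac12\left(d_{jl'}^2+d_{kl}^2-d_{jk}^2-d_{ll'}^2\right)=\sigma_{jk}-\sigma_{jl'}-\sigma_{kl}+\sigma_{ll'}. \tag{2.3}$$

Thus the angles determine the distances up to scale. When $\Sigma$ is sparse, the last three terms of (2.3) are small for most $(l,l')$.

## 3. Methodology

Let $D=\max_j\mu_j-\min_j\mu_j$. For $b=(j,k)$, define

$$\tau=\frac{\sqrt p\,D}{u},\qquad \beta_b=\frac{\mu_j-\mu_k}{D\,d_{jk}},\qquad e_b=\frac{v_j-v_k}{d_{jk}},\qquad \zeta_b=\sqrt p\,\langle e_b,\xi\rangle,$$

with $\beta_b=0$ if $D=0$. Put $\rho_{bb'}=\langle e_b,e_{b'}\rangle$. For $b=(j,k)$ and $b'=(j,l)$, this equals $\cos\alpha_{j;kl}$.

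**Lemma 1.** *We have $S_b=\operatorname{sgn}(\beta_b\tau+\zeta_b)$. If $D=0$, then $E(S_{(j,k)}S_{(j,l)})=1-2\alpha_{j;kl}/\pi$ for distinct $j,k,l$.*

The second assertion is the formula of Sheppard (1899). It says that taxon $j$ lies between taxa $k$ and $l$ with probability $\alpha_{j;kl}/\pi$. The constants $M$, $K$ and $m$ used below are specified in Section 4.

### 3.1 Estimation Step

When $D=0$, we estimate the angles by

$$\hat\alpha_{j;kl}=\frac\pi2\left(1-P_n\tilde S_{(j,k)}\tilde S_{(j,l)}\right). \tag{3.1}$$

For unknown $D$, we use the estimates of Section 3.2 instead.

Given the angles, consider symmetric nonnegative arrays with zero diagonal and off-diagonal average one. Let $\hat d$ minimize

$$\max_{j,k,l\ \text{distinct}}\left|\hat d_{jk}\sin\hat\alpha_{k;jl}-\hat d_{jl}\sin\hat\alpha_{l;jk}\right| \tag{3.2}$$

over these arrays. This is a linear program. Then set

$$\tilde\Gamma_{jk}=\operatorname*{median}_{1\le l,l'\le p}\ \tfrac12\left(\hat d_{jl'}^2+\hat d_{kl}^2-\hat d_{jk}^2-\hat d_{ll'}^2\right). \tag{3.3}$$

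Let $\hat\Gamma$ be $p\tilde\Gamma/\operatorname{tr}\tilde\Gamma$ with its entries clipped to $[-M,M]$. Take $\hat\Gamma=I$ if $\operatorname{tr}\tilde\Gamma\le0$.

### 3.2 Calibration Step

Given $\tau$, the signs approximately follow a probit model. The agreement of a sample with the typical ordering is a noisy version of an unknown increasing function of $\tau$. We estimate this function up to the scale of its argument, and we downweight samples whose ordering is nearly deterministic.

Let $B=2K\sqrt M$ and $f=2\Phi-1$, where $\Phi$ is the standard normal distribution function. For standard normal $N_1,N_2$ with correlation $\rho$, put

$$F(x,y,\rho)=E\{\operatorname{sgn}(x+N_1)\operatorname{sgn}(y+N_2)\}.$$

Let $x_0=f(BK)$ and $x_1=(1+x_0)/2$. Fix a smooth $w:[-1,1]\to[0,1]$, depending only on $M$ and $K$, that equals one on $[-1,x_0]$ and zero on $[x_1,1]$.

*(a) Scores.* Choose $m$ ordered pairs in turn, each maximizing $P_n\tilde S_b$ among pairs of taxa not yet used. Call the resulting set $\mathcal A$. Define

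$$T_i=\frac1m\sum_{a\in\mathcal A}\tilde S_{i,a},\qquad \hat\pi_b=P_n\,w(T)\tilde S_b,\qquad \hat\pi_{bb'}=P_n\,w(T)\tilde S_b\tilde S_{b'}.$$

*(b) Score distribution.* Let $\nu_n$ be the empirical law of the $T_i$. Let $\hat\nu$ minimize $\varrho(\cdot,\nu_n)$ over probability measures on $\{1/n,2/n,\dots,1\}$, where

$$\varrho(\nu,\nu')=\left|\int x\,d(\nu-\nu')\right|+\int_0^1\left|\int(x-y)_+\,d(\nu-\nu')(x)\right|dy .$$

This is a second-order distance of the kind introduced by Zolotarev (1976).

*(c) Link.* For $\theta\in[1/B,B]^{\mathcal A}$, let $h_\theta(z)=m^{-1}\sum_a f(\theta_az)$ and $r_\theta=h_\theta^{-1}$. Write $y_a=\log\theta_a$ and $A(z)=\int_0^zf(e^s)\,ds$. For $0<x<1$, put

$$\Psi_x(y)=\min_{z\in\mathbb R}\Big\{\sum_aA(z+y_a)-mxz\Big\}.$$

This is a partial minimum of a convex function, so it is convex in $y$. The minimum is attained at $e^z=r_\theta(x)$, and $\partial\Psi_x/\partial y_a=f(\theta_ar_\theta(x))$. Let $\hat\theta$ minimize

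$$\int w(x)\Psi_x(y)\,d\hat\nu(x)-\sum_a\hat\pi_ay_a \tag{3.4}$$

over the box $[1/B,B]^{\mathcal A}$, and put $\hat r=r_{\hat\theta}$.

*(d) Angles.* For every pair $b$, let $\hat\beta_b\in[-B^3,B^3]$ minimize $|\int w\,f(\beta\hat r)\,d\hat\nu-\hat\pi_b|$. Let $\rho_0=(1-B^{-2})^{1/2}$. For $b=(j,k)$ and $b'=(j,l)$, let $\hat\rho_{bb'}\in[-\rho_0,\rho_0]$ minimize

$$\left|\int w\,F(\hat\beta_b\hat r,\hat\beta_{b'}\hat r,\rho)\,d\hat\nu-\hat\pi_{bb'}\right|.$$

Set $\hat\alpha_{j;kl}=\arccos\hat\rho_{bb'}$. Both minimizations amount to monotone scalar equations.

### 3.3 Thresholding Step

Obtain $\Sigma^\circ$ from $\hat\Gamma$ by setting to zero the off-diagonal entries of absolute value less than $\lambda$. The final estimator is

$$\hat\Sigma=\Sigma^\circ+\{\lambda-\lambda_{\min}(\Sigma^\circ)\}_+\,I, \tag{3.5}$$

which is positive definite.

**Algorithm 1.**

1. Estimate the angles by (3.1) for a common location, or by Section 3.2 otherwise.
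2. Compute $\hat\Gamma$ from (3.2) and (3.3).
3. Return $\hat\Sigma$ from (3.5).

## 4. Theoretical Properties

For $0\le q<1$, and with $0^0=0$, define

$$\mathcal U(q,M,s_0)=\Big\{\Sigma\succ0:\ \operatorname{tr}\Sigma=p,\ \max_j\sigma_{jj}\le M,\ \max_j\sum_k|\sigma_{jk}|^q\le s_0\Big\}.$$

The trace constraint forces $M\ge1$ and $s_0\ge1$. Li et al. (2023) use the stronger bound $\|\Sigma\|_2\le M$. We assume (A1) together with one of (A2) and (A3).

**(A1)** $\Sigma\in\mathcal U(q,M,s_0)$, $s_0\le p/(100M^2)$ and $\log p\le n$.

**(A2)** $D=0$.

**(A3)** For a constant $K\ge4$ and an integer $1\le m\le p/4$:

- (i) $\lambda_{\min}(\Sigma)\ge1/K$;
- (ii) $P(u/\sqrt p\ge D/K)\ge1/K$;
- (iii) the $2m$th largest entry of $\mu$ exceeds the $2m$th smallest by at least $D/K$.

Condition (ii) places no limit on the upper tail of $u$. If $D$ is bounded, it holds for some $K$ under any fixed Gaussian scale mixture, including the Laplace, $t$ and Cauchy mixtures. With $m=\lfloor p/8\rfloor$, condition (iii) asks that the interquartile range of the locations be a fixed fraction of their range.

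Put $\omega=\sqrt{\log p/n}$ and $\iota=(s_0/p)^{1/q}$, with $\iota=0$ when $q=0$. Define

$$\delta=\begin{cases}\omega+\varepsilon+\iota&\text{under (A2), using (3.1)},\\ \omega+\varepsilon+s_0/m&\text{under (A3), using Section 3.2}.\end{cases}$$

We take $\lambda=C_1\delta$ for a sufficiently large constant $C_1$. Unless stated otherwise, $C_1$, $C$ and $c$ are positive and depend only on $q$, $M$ and, under (A3), $K$.

Theorems 1 and 2 concern individual entries and their signs.

**Theorem 1.** *Assume (2.1), (A1), and either (A2) or (A3). For every $t>0$,*

$$P\left\{\|\hat\Gamma-\Sigma\|_{\max}>C\big(\delta+\sqrt{t/n}\big)\right\}\le e^{-t}.$$

**Theorem 2.** *Under the same assumptions, the following hold with probability at least $1-p^{-4}$: $\hat\sigma_{jk}=0$ whenever $\sigma_{jk}=0$, and $\operatorname{sgn}\hat\sigma_{jk}=\operatorname{sgn}\sigma_{jk}$ whenever $|\sigma_{jk}|\ge3\lambda/2$.*

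Theorem 3, the main result, gives the convergence rate and the risk bound.

**Theorem 3.** *Under the same assumptions, $\|\hat\Sigma-\Sigma\|_2\le Cs_0\delta^{1-q}$ with probability at least $1-p^{-4}$, and*

$$E\|\hat\Sigma-\Sigma\|_2^2\le Cs_0^2\,\delta^{2-2q}.$$

*In particular, under (A1) and (A3), exact within-sample ranks give*

$$E\|\hat\Sigma-\Sigma\|_2^2\le Cs_0^2\left(\sqrt{\frac{\log p}{n}}+\frac{s_0}{m}\right)^{2-2q}. \tag{4.1}$$

For $m\asymp p$, (4.1) is the risk bound of Li et al. (2023), now obtained from ranks and with an unknown location. If the compositions themselves are available, neither (A2) nor (A3) is needed.

**Corollary 1.** *Suppose that $2n$ compositions are observed exactly and that (A1) holds. Let $\mu$ and the law of $u$ be arbitrary. Apply Algorithm 1, with (3.1), to the within-sample ranks of $(X_{2i,j}/X_{2i-1,j})_{j\le p}$, $i\le n$. Then the conclusions of Theorems 1–3 hold with $\delta=\omega+\iota$.*

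Since $\iota\le s_0/p$, this is never worse than (1.1). The approximation term vanishes for $q=0$, in agreement with the exact identifiability found by Cao, Lin and Li (2019).

The last theorem gives lower bounds. In it, the risk of an estimator $\check\Sigma$ is $E\|\check\Sigma-\Sigma\|_2^2$.

**Theorem 4.** *Let $M\ge2$, $4\le s_0\le p/(100M^2)$ and $\log p\le n$. Let $\mathcal G$ be the centered Gaussian laws whose shape matrix lies in $\mathcal U(q,M,s_0)$ and has smallest eigenvalue at least $1/2$.*

*(a) If $q>0$, every estimator based on exact compositions has worst-case risk at least $cs_0^2\iota^{2-2q}$ over $\mathcal G$.*

*(b) Suppose that $s_0\omega^{1-q}\le1$ and $s_0\omega^{-q}\le p^{1/2-\vartheta}$ for some $\vartheta\in(0,1/2)$. Every estimator based on $Y_1,\dots,Y_n$ has worst-case risk at least $c\vartheta s_0^2\omega^{2-2q}$ over $\mathcal G$.*

*(c) Let $K\ge4$, $1\le m\le p/4$, $0<v\le1/(2\log n)$ and $4mv^q\le s_0$. Every estimator based on exact within-sample ranks has worst-case risk at least $m^2v^2/8$ over the laws satisfying (A1) and (A3).*

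Part (b) is essentially the bound of Cai and Zhou (2012). We include a version of their argument that also covers $p\asymp n$.

The laws in $\mathcal G$ satisfy both (A2) and (A3). Hence, for $\varepsilon=0$ and in the regime of (b) with fixed $\vartheta$, Theorem 3 is minimax optimal under (A2). It is also optimal there under (A3) if $s_0/m=O(\omega)$. In these cases, observing the basis itself would not improve the rate. By (a), the bound under (A2) with $\varepsilon=0$ is also optimal when $\iota\ge\omega$.

Part (c) describes an obstruction specific to ranks: variation in the radius can imitate a shape component proportional to $\mu\mu^T$. For $q=0$ and $\log n\le m\le s_0/4$, no rank-based estimator has uniformly vanishing risk. Exact compositions do allow this whenever $s_0\omega\to0$. Thus (iii) cannot be omitted.

Nor can (ii) be omitted. If $\mu_j=j$ and $u=1/(3\sqrt M)$, every sample has the same ranking, whatever $\Sigma\in\mathcal U(q,M,s_0)$ may be.

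## 5. Conclusion

Under (A1) and either (A2) or (A3) with $m\asymp p$, the guarantees of Li et al. (2023) can be attained after an arbitrary strictly increasing distortion of each sample.

Several questions remain open. For $m\ll s_0/\omega$, there is a gap between (4.1) and Theorem 4(c). We do not claim that condition (i) is necessary or that the dependence on $\varepsilon$ is optimal. In particular, a nonvanishing proportion of ties, such as shared zeros, leaves a nonvanishing term in our bounds. The constants in the calibration step are large, and we have not studied numerical performance.

## Supplementary Materials

Under (A1), we have $p\ge100$, $d_{jk}\le2\sqrt M$ and

$$\|\Sigma\|_2\le\max_j\sum_k|\sigma_{jk}|\le Ms_0. \tag{S.1}$$

### S1. Lemmas

*Proof of Lemma 1.* Divide $Y_j-Y_k$ by $ud_{jk}/\sqrt p$ to obtain the first assertion. For the second, the projection of $\xi$ on the plane spanned by $e_{(j,k)}$ and $e_{(j,l)}$ has a uniform direction. The two signs differ on two sectors, each of angle $\alpha_{j;kl}$. ∎

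**Lemma 2.** *Under (A1), if $\max|\hat\alpha_{j;kl}-\alpha_{j;kl}|\le\eta$, then $\|\hat\Gamma-\Sigma\|_{\max}\le C(\eta+\iota)$.*

*Proof.* Because of the clipping, we may assume that $\eta+\iota$ is below a small constant.

First, every subspace $V$ of dimension at most five has some $v_l$ at distance at least $1/2$ from it. Indeed, at least $p/(2M)$ indices satisfy $\sigma_{ll}\ge1/2$. If $\Pi$ is the projection on $V$, then

$$\sum_l\|\Pi v_l\|^2=\operatorname{tr}(\Pi\Sigma)\le5Ms_0.$$

So at most $20Ms_0<p/(2M)$ indices satisfy $\|\Pi v_l\|^2>1/4$, and the claim follows.

Next, $\sum_{j,k}d_{jk}^2=2p^2-2\,\mathbf 1^T\Sigma\mathbf 1\ge p^2$. Hence the largest distance is at least one, and the off-diagonal average $\bar d$ of the distances is at least $1/(2\sqrt M)$.

The array $d/\bar d$ is feasible in (3.2), with objective at most $C\eta$. Put $d^*=\max\hat d_{jk}\ge1$ and $\kappa_{jk}=\hat d_{jk}/d_{jk}$. By (2.2),

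$$|\kappa_{jk}-\kappa_{jl}|\,d_{jk}\sin\alpha_{k;jl}\le C\eta d^*.$$

If $v_l$ is at distance at least $1/2$ from the span of $v_j$ and $v_k$, then $\sin\alpha_{k;jl}\ge1/(4\sqrt M)$. In that case

$$|\kappa_{jk}-\kappa_{jl}|\le C\eta d^*/d_{jk}. \tag{S.2}$$

Let $(j',k')$ attain the largest distance, and put $\kappa=\kappa_{j'k'}$. Given $j\ne k$, choose $v_l$ at distance at least $1/2$ from the span of $v_j,v_k,v_{j'},v_{k'}$. Then choose $v_{l'}$ at distance at least $1/2$ from the span of these five vectors. Apply (S.2) to the triples

$$(j,k,l),\qquad(l,j,l'),\qquad(l,j',l'),\qquad(j',k',l).$$

The last three denominators are at least $1/2$. Adding the four bounds and multiplying by $d_{jk}$ gives

$$|\hat d_{jk}-\kappa d_{jk}|\le C\eta d^*.$$

Averaging yields $|1-\kappa\bar d|\le C\eta d^*$, and therefore $d^*\le C+C\eta d^*$. For small $\eta$, we conclude that $d^*\le C$, that $c\le\kappa\le C$, and that $|\hat d_{jk}^2-\kappa^2d_{jk}^2|\le C\eta$.

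If $q>0$, at most $p/10$ entries in each row of $\Sigma$ exceed $10^{1/q}\iota$ in absolute value. If $q=0$, at most $p/10$ are nonzero. So the last three terms of (2.3) are all $O(\iota)$ for at least 70% of the pairs $(l,l')$. It follows that $\|\tilde\Gamma-\kappa^2\Sigma\|_{\max}\le C(\eta+\iota)$. In particular, $\operatorname{tr}\tilde\Gamma/p=\kappa^2+O(\eta+\iota)$, and normalizing proves the lemma. ∎

The next lemma is a standard type of normal comparison inequality.

**Lemma 3.** *Let $N_0,N_1,N_2$ be jointly normal with standard marginals and correlations $\rho_{rs}$. Let $V_r=\operatorname{sgn}(c_r+N_r)$ for real constants $c_r$. Then*

$$|\operatorname{Cov}(V_0,V_1)|\le|\rho_{01}|,\qquad |\operatorname{Cov}(V_0,V_1V_2)|\le|\rho_{01}|+|\rho_{02}|.$$

*Proof.* Replace each sign by $\psi_r(N_r)=\tanh\{\ell(c_r+N_r)\}$, and let $\ell\to\infty$ at the end. Put $N_0^s=sN_0+\sqrt{1-s^2}\,N'$, with $N'$ an independent standard normal variable. Gaussian integration by parts expresses the second covariance as

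$$\int_0^1E\Big[\psi_0'(N_0^s)\big\{\rho_{01}\psi_1'(N_1)\psi_2(N_2)+\rho_{02}\psi_1(N_1)\psi_2'(N_2)\big\}\Big]ds.$$

The density of $(N_0^s,N_r)$ is at most $(2\pi\sqrt{1-s^2})^{-1}$. Also $|\psi_r|\le1$ and $\int|\psi_r'|=2$. The second bound follows from $\int_0^14(2\pi\sqrt{1-s^2})^{-1}ds=1$. Taking $\psi_2\equiv1$ gives the first. ∎

We also use a theorem of Diaconis and Freedman (1987). For $k\le p-4$, the variation distance between the law of $\sqrt p(\xi_1,\dots,\xi_k)$ and $N(0,I_k)$ is at most $2(k+3)/(p-k-3)$. By rotation invariance, any three of the $\zeta_b$ may therefore be replaced by normal variables with correlations $\rho_{bb'}$. This changes the expectation of a bounded function by $O(1/p)$.

### S2. Proof of Theorem 1

Put $\delta_t=\delta+\sqrt{t/n}$. Since $\iota\le\delta$, Lemma 2 reduces the theorem to showing that all angle errors are $O(\delta_t)$ with probability at least $1-e^{-t}$.

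Under (A2), this follows from Lemma 1, (2.1), Hoeffding's inequality and a union bound over the triples.

Now assume (A3). Condition (i) gives $d_{jk}^2\ge2/K$, so $|\beta_b|\le B$. It also shows that $v_l$ is at distance at least $K^{-1/2}$ from the span of any two other columns. Every angle therefore has sine at least $1/B$ and cosine in $[-\rho_0,\rho_0]$. Condition (ii) gives $P(\tau\le K)\ge1/K$.

**Step 1: a uniform deviation bound.** For every pair $b$, put

$$\beta_b^*=\max(\beta_b,1/B),\qquad S_b^*=\operatorname{sgn}(\beta_b^*\tau+\zeta_b)\ge S_b.$$

Let $\mathcal Q$ consist of all products of at most three of the variables $S_b$, $S_b^*$ and $f(\beta_b^*\tau)$, over all pairs and with repetition allowed. Then $|\mathcal Q|\le27p^6$.

For $Q\in\mathcal Q$, consider $\sup_{x\ge0}|(P_n-E)\,Q\,1\{\tau\ge x\}|$. Symmetrize, order the samples by $\tau$, and apply Doob's maximal inequality. This bounds the expectation of the supremum by $4/\sqrt n$. By the bounded differences inequality and a union bound, all these suprema are $O(\delta_t)$ with probability at least $1-e^{-t}$.

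On that event, the identity $\phi(\tau)=\phi(0)+\int_0^\infty\phi'(x)1\{\tau\ge x\}\,dx$ gives

$$|(P_n-E)\,\phi(\tau)Q|\le C\delta_t\Big(|\phi(0)|+\int_0^\infty|\phi'|\Big) \tag{S.3}$$

simultaneously for all $Q\in\mathcal Q$ and all absolutely continuous $\phi$.

The rest of the proof is deterministic on this event. From now on, $E$ refers to a fresh observation, with all data-dependent objects held fixed.

**Step 2: the selected pairs.** The function $\bar f(x)=E\operatorname{sgn}(x\tau+\zeta_b)$ is nondecreasing and does not depend on $b$.

Before each greedy choice, fewer than $2m$ taxa have been used. If $D>0$, condition (iii) therefore provides an available pair with $\beta_b\ge1/B$. By (2.1) and (S.3), every $a\in\mathcal A$ satisfies $\bar f(\beta_a)\ge\bar f(1/B)-C\delta_t$. This is trivially true if $D=0$, when $\bar f\equiv0$.

It follows that $E(S_a^*-S_a)\le C\delta_t$. Since $S_a^*\ge S_a$, another use of (S.3) and (2.1) gives

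$$P_n|S_a^*-\tilde S_a|\le C\delta_t\quad(a\in\mathcal A),\qquad P_n|T^*-T|\le C\delta_t, \tag{S.4}$$

where $T^*=m^{-1}\sum_aS_a^*$.

**Step 3: the weighted moments.** The vector $\beta^*=(\beta_a^*)_{a\in\mathcal A}$ lies in $[1/B,B]^{\mathcal A}$. Put

$$H=h_{\beta^*}(\tau)\in[0,1),\qquad R=T^*-H=\frac1m\sum_a\{S_a^*-f(\beta_a^*\tau)\}.$$

The selected pairs are disjoint, so (S.1) gives $\sum_a|\rho_{ab}|\le KMs_0$ for every $b$.

Let $Q$ be one of $1$, $S_b$, $S_b^*$ and $S_bS_{b'}$. Each summand of $RQ$ or $R^2$ involves at most three of the $\zeta$'s. After the normal replacement, its conditional mean given $\tau$ is zero or a covariance covered by Lemma 3. As $1/p\le s_0/m$, we obtain

$$|E(RQ\mid\tau)|\le Cs_0/m,\qquad E(R^2\mid\tau)\le Cs_0/m. \tag{S.5}$$

Let $g$ be a function on $[-1,1]$ for which $|g|$, $|g'|$ and the Lipschitz constant of $g'$ are at most $C$. By (S.4) and Taylor's theorem,

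$$P_n\,g(T)Q=P_n\,g(H)Q+P_n\,g'(H)RQ+O(P_nR^2+\delta_t).$$

Since $h_{\beta^*}$ is monotone, $g\circ h_{\beta^*}$ and $g'\circ h_{\beta^*}$ have variation $O(1)$. Also, $RQ$ and $R^2$ are linear combinations of members of $\mathcal Q$ whose absolute coefficients sum to at most four. So (S.3) and (S.5) give

$$P_n\,g(T)Q=E\,g(H)Q+O(\delta_t), \tag{S.6}$$

uniformly in $g$ and $Q$.

Take $g=w$, and write $W=w(H)$. Using (2.1), (S.4) and the normal replacement once more, we find

$$\begin{aligned}
\hat\pi_b&=E\,Wf(\beta_b\tau)+O(\delta_t)\quad\text{for all }b,\\
\hat\pi_a&=E\,Wf(\beta_a^*\tau)+O(\delta_t)\quad\text{for }a\in\mathcal A,\\
\hat\pi_{bb'}&=E\,WF(\beta_b\tau,\beta_{b'}\tau,\rho_{bb'})+O(\delta_t).
\end{aligned} \tag{S.7}$$

**Step 4: the score distribution.** Let $\nu$ be the law of $H$. Apply (S.6) with $Q=1$, first to $g(x)=x$ and then to $g(x)=\int_0^1\phi(y)(x-y)_+\,dy$ for all $|\phi|\le1$. This gives $\varrho(\nu_n,\nu)=O(\delta_t)$.

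Rounding $H$ to the grid moves $\nu$ by at most $2/n$ in $\varrho$. Hence $\varrho(\hat\nu,\nu)=O(\delta_t)$. Both $\hat\nu$ and $\nu$ live on $[0,1]$, so Taylor's formula with integral remainder gives

$$\Big|\int g\,d\hat\nu-Eg(H)\Big|\le C\delta_t\,(|g'(0)|+\|g''\|_\infty),\qquad g\in C^2[0,1].$$

For $\theta$ in the box and $z\ge0$, we have $h_\theta(z)\ge f(z/B)$. Thus $0\le r_\theta\le L$ on $[0,x_1]$, where $L=Bf^{-1}(x_1)$. On $[0,L]$ we have $h_\theta'\ge c$ and $|h_\theta''|\le C$. So $r_\theta$ has two uniformly bounded derivatives on $[0,x_1]$.

Put $\check\tau=\hat r(H)$. Uniformly over $|\beta|,|\beta'|\le B^3$ and $|\rho|\le\rho_0$, it follows that

$$\begin{aligned}
\int w\,f(\beta\hat r)\,d\hat\nu&=E\,Wf(\beta\check\tau)+O(\delta_t),\\
\int w\,F(\beta\hat r,\beta'\hat r,\rho)\,d\hat\nu&=E\,WF(\beta\check\tau,\beta'\check\tau,\rho)+O(\delta_t).
\end{aligned} \tag{S.8}$$

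Both $\tau$ and $\check\tau$ lie in $[0,L]$ whenever $W>0$. Moreover, $W=1$ when $\tau\le K$, so $EW\ge1/K$.

**Step 5: the link.** We claim that, for some $\gamma\in[B^{-2},B^2]$,

$$E\,W|\gamma\check\tau-\tau|\le C\delta_t. \tag{S.9}$$

We use an extreme-ratio argument, as in the theory of matrix scaling (Sinkhorn, 1964). By (S.7) and (S.8), the derivative of (3.4) with respect to $y_a$ at the minimizer is

$$G_a=E\,W\{f(\hat\theta_a\check\tau)-f(\beta_a^*\tau)\}+O(\delta_t).$$

Optimality gives $G_a\le0$ if $\hat\theta_a>1/B$, and $G_a\ge0$ if $\hat\theta_a<B$.

Let $\gamma_+$ and $\gamma_-$ be the largest and smallest of the ratios $\hat\theta_a/\beta_a^*$. Since $h_{\hat\theta}(\check\tau)=h_{\beta^*}(\tau)$, monotonicity gives

$$\gamma_-\check\tau\le\tau\le\gamma_+\check\tau.$$

Suppose that $\gamma_+>1$, and let $a$ attain it. Then $\hat\theta_a>1/B$, so $G_a\le0$. As $f'\ge c$ on $[0,BL]$, we also have

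$$W\{f(\hat\theta_a\check\tau)-f(\beta_a^*\tau)\}\ge c\,W(\gamma_+\check\tau-\tau)\ge0.$$

This proves (S.9) with $\gamma=\gamma_+$.

If $\gamma_-<1$, an index attaining it has $\hat\theta_a<B$, and the same argument with the signs reversed gives (S.9) with $\gamma=\gamma_-$. In the remaining case, $\hat\theta=\beta^*$ and $\check\tau=\tau$.

**Step 6: the angles.** The function $f$ is Lipschitz, and so is $F$ in its first two arguments. By (S.9), we may therefore replace $\check\tau$ by $\tau/\gamma$ in (S.8).

The admissible value $\beta=\gamma\beta_b$ then has residual $O(\delta_t)$ in the definition of $\hat\beta_b$. Consequently,

$$\big|E\,W\{f(\hat\beta_b\tau/\gamma)-f(\beta_b\tau)\}\big|\le C\delta_t.$$

The integrand has constant sign because $\tau\ge0$, and the arguments of $f$ are bounded when $W>0$. Hence

$$E\,W|\hat\beta_b\tau/\gamma-\beta_b\tau|\le C\delta_t.$$

Put $J(\rho)=E\,WF(\beta_b\tau,\beta_{b'}\tau,\rho)$. The integral defining $\hat\rho_{bb'}$ now equals $J(\rho)+O(\delta_t)$, uniformly over $|\rho|\le\rho_0$. By (S.7), $\hat\pi_{bb'}=J(\rho_{bb'})+O(\delta_t)$.

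By the identity of Plackett (1954), $\partial F/\partial\rho$ is four times the bivariate normal density at $(x,y)$. This is bounded below on the relevant compact set, so $J'\ge c\,EW\ge c/K$. Thus $|\hat\rho_{bb'}-\rho_{bb'}|\le C\delta_t$. Since $\arccos$ is Lipschitz on $[-\rho_0,\rho_0]$, all angle errors are $O(\delta_t)$. ∎

### S3. Proofs of Theorems 2 and 3 and Corollary 1

Let $\Delta=\|\hat\Gamma-\Sigma\|_{\max}$. Theorem 1 gives $E\Delta^4\le C\delta^4$ and, for large $C_1$, $P(\Delta>\lambda/2)\le p^{-4}$.

When $\Delta\le\lambda/2$, every zero entry is removed. Every off-diagonal entry of size at least $3\lambda/2$ is kept with its correct sign. The diagonal of $\hat\Sigma$ is always positive. This proves Theorem 2.

On the same event, the argument of Bickel and Levina (2008) applies. A retained off-diagonal entry has error at most $\lambda/2\le|\sigma_{jk}|$. A removed one has error $|\sigma_{jk}|\le3\lambda/2$. In both cases the error is at most $\frac32|\sigma_{jk}|^q\lambda^{1-q}$. Summing along rows gives

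$$\|\Sigma^\circ-\Sigma\|_2\le\tfrac32s_0\lambda^{1-q}+\lambda/2.$$

When $\Delta>\lambda/2$, we have $\|\Sigma^\circ-\Sigma\|_2\le p(\Delta+\lambda)\le3p\Delta$. By the Cauchy–Schwarz inequality,

$$E\big[p^2\Delta^2\,1\{\Delta>\lambda/2\}\big]\le C\delta^2.$$

Finally, $\|\hat\Sigma-\Sigma\|_2\le2\|\Sigma^\circ-\Sigma\|_2+\lambda$, because $\Sigma\succ0$. Also $\delta\le3s_0$, so $\delta\le3s_0\delta^{1-q}$. Theorem 3 follows.

For Corollary 1, the ratios have the same within-sample ranks as

$$Y_{2i}-Y_{2i-1}=\Sigma^{1/2}(u_{2i}\xi_{2i}-u_{2i-1}\xi_{2i-1}).$$

The vector in parentheses is spherically symmetric and almost surely nonzero. The differences are thus $n$ independent elliptical vectors with location zero and shape $\Sigma$, and (A2) applies to them. ∎

### S4. Proof of Theorem 4

We use the two-point inequality. If two parameters are at distance $\ell$, and their data laws are at total variation distance $\mathrm{TV}$, then the average of the two squared risks is at least $\ell^2(1-\mathrm{TV})/4$. Below, $Z\sim N(0,I_p)$ and $N\sim N(0,1)$ are independent.

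**(a)** Let $v=\{s_0/(2p)\}^{1/q}$. The vectors $\sqrt{1-v}\,Z$ and $\sqrt{1-v}\,Z+\sqrt v\,N\mathbf 1$ have the same composition. Their shapes are $I$ and $(1-v)I+v\mathbf 1\mathbf 1^T$. Both laws lie in $\mathcal G$, because $1+pv^q\le s_0$. The shapes are at distance $(p-1)v\ge cp\iota=cs_0\iota^{1-q}$.

**(b)** Put $p'=\lfloor p/2\rfloor$, $a=\omega\sqrt{\vartheta/2}$ and $k=\lfloor s_0\omega^{-q}/4\rfloor$. Then $k\ge s_0\omega^{-q}/8$ and $ak\le1/8$.

Draw $\Lambda$ uniformly from the $p'\times p'$ zero–one matrices with row sums $k$ and column sums at most $2k$. Independently draw fair bits $z_1,\dots,z_{p'}$. Let $Y\sim N(0,\Sigma)$, where

$$\Sigma=\begin{pmatrix}I&a\operatorname{diag}(z)\Lambda\\ a\Lambda^T\operatorname{diag}(z)&I\end{pmatrix},$$

with an extra independent unit-variance coordinate if $p$ is odd. The absolute row sums of $\Sigma-I$ are at most $1/4$, and $1+2ka^q\le s_0$. So these laws lie in $\mathcal G$.

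Fix $j\le p'$, and condition on the other bits and the other rows of $\Lambda$. The support $U$ of row $j$ is then a uniform $k$-subset of the unsaturated columns, of which there are at least $p'/2\ge p/6$. The covariance matrix of $Y$ without coordinate $j$ is fixed. Its inverse $\Omega$ has absolute row sums at most two.

Let $P_0$ be the law of one observation when $z_j=0$, and $P_U$ its law when $z_j=1$. For symmetric matrices of norm less than one, the likelihood ratios of $N(0,I+\Delta_1)$ and $N(0,I+\Delta_2)$ to $N(0,I)$ have cross moment $\det(I-\Delta_1\Delta_2)^{-1/2}$. After whitening $P_0$, this gives

$$\int\frac{dP_U\,dP_{U'}}{dP_0}=\left(1-a^2\mathbf 1_U^T\Omega\mathbf 1_{U'}\right)^{-1}\le\exp\Big(2a^2\sum_{l\in U'}c_l\Big).$$

Here $c_l=|(\Omega\mathbf 1_U)_l|\le2$ and $\sum_lc_l\le2k$, and we used $2a^2k\le1/2$.

Raise this bound to the power $n$, and average over an independent copy $U'$ of $U$. By Maclaurin's inequality, sampling $U'$ with replacement can only increase the average. By convexity, $e^{2na^2c_l}\le1+c_l(e^{4na^2}-1)/2$. Since $e^{4na^2}=p^{2\vartheta}$, the chi-square divergence of the mixture from $P_0^{\otimes n}$ satisfies

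$$1+\chi^2\le\exp\left(6k^2p^{2\vartheta-1}\right)\le e^{3/8}.$$

The total variation distance is therefore at most $1/2$.

Let $\mathbf 1_2$ be the indicator vector of the second block. For any estimator,

$$\|\check\Sigma-\Sigma\|_2^2\ge\frac1{p'}\sum_{j\le p'}\left\{(\check\Sigma\mathbf 1_2)_j-z_jka\right\}^2.$$

By the two-point inequality, each summand has Bayes risk at least $(ka)^2/8\ge c\vartheta s_0^2\omega^{2-2q}$.

**(c)** Let $\mu$ be the indicator vector of $2m$ taxa. Then $D=1$ and (iii) holds. Consider

$$Y=\mu+Z+\sqrt v\,N\mu,\qquad Y'=\mu+\frac{Z}{|1+\sqrt v\,N|}.$$

Both vectors are elliptical with location $\mu$. Their shapes are $\Sigma_1=(I+v\mu\mu^T)/(1+2mv/p)$ and $I$, respectively.

Since $n\ge\log100$, we have $v\le1/2$. The diagonal entries of $\Sigma_1$ are at most two, and its smallest eigenvalue is at least $1/2$. Each of its rows has $\ell_q$ sum at most $2+2mv^q\le s_0$.

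The independent events $\|Z\|\ge\sqrt p/2$ and $|1+\sqrt vN|\le2$ each have probability at least $1/2$. Hence (ii) holds for $Y'$. It also holds for $Y$, whose radius is distributed as $\sqrt{1+2mv/p}\,\|Z\|$. Both laws thus satisfy (A1) and (A3).

When $1+\sqrt vN>0$, we have $Y=(1+\sqrt vN)Y'$, so the two rankings coincide. The laws of $n$ rankings are therefore at total variation distance at most

$$n\Phi(-v^{-1/2})\le\tfrac n2e^{-1/(2v)}\le\tfrac12.$$

Finally,

$$\|\Sigma_1-I\|_2\ge\frac{2mv(1-1/p)}{1+2mv/p}\ge mv,$$

and the two-point inequality completes the proof. ∎
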